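# Distribution-Free Prediction Intervals for Linear Regression With Mismatched Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses attached to the wrong predictors look like outliers, so a distribution-free prediction interval would seem obliged to cover them. We show that it need not. We construct intervals with finite-sample coverage for every distribution of i.i.d. units and every fixed permutation of the responses, without knowing the number $k$ of mismatches. Their length is evaluated in linear models with symmetric log-concave design and noise and signal-to-noise ratio $S\ge1$.

For fixed dimension $p$ and a fixed mismatch fraction in $(0,1/2]$, the optimal relative excess over the oracle length is of order $n^{-1/2}+S^{-1}$ once $n$ and $S$ exceed a constant. In the Gaussian model with $p=o(\sqrt n)$ and $k\le n/2$, oracle length is asymptotically attainable if and only if $k/(nS)\to0$.

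A second interval remains valid when an adversary re-pairs the entire sample. For fixed $p$ and unit signal norm, its excess is at most of order $\log^2(eS)(n^{-1/2}+S^{-1/4})$ whenever this quantity is small, which is optimal up to the logarithmic factor. We also characterize the fixed joint distributions at which the mismatch rate has a consistent distribution-free lower confidence bound.

## 1 Introduction

When two files describing the same units are linked, some responses may be paired with the wrong predictors. Classical corrections use information about the linkage errors (Lahiri & Larsen, 2005). Later methods dispense with that information by assuming a regression model (Slawski & Ben-David, 2019; Slawski et al., 2021). Repairing the links is far more demanding. In a fully shuffled Gaussian linear model, almost exact recovery needs a signal-to-noise ratio (SNR) of about $n^2$ (Lufkin et al., 2024).

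Our starting point is *Uncertainty Quantification in Linear Regression With Mismatched Data*, cited below as UQMD. It seeks intervals comparable to those of an oracle who knows the correct pairs, and its fiducial prediction intervals come close in simulations. Its theory concerns concentration on the true permutation. It assumes a Gaussian model and an SNR of order at least $k^3\log(n/k)$. Ota & Imaizumi (2026) give finite-sample confidence sets for the coefficients, also within a linear model.

With clean data, conformal prediction is valid without a model and nearly attains oracle length under a good one (Lei et al., 2018). With noisy labels it is often conservative (Einbinder et al., 2022), and existing corrections need information about the noise mechanism (Sesia et al., 2023; Penso et al., 2025). This raises a question: can an interval computed from mismatched data alone be valid for every distribution and still have oracle length in the linear model?

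For ordinary contamination the answer is no (Section 2). For mismatches it can be yes. A permutation leaves the sum of the residuals unchanged, so the large residuals it creates nearly cancel. Independent outliers rarely cancel, whatever their distribution. Cancellation is therefore distribution-free evidence of mismatch.

The closest work concerns broken samples, in which all pairing is lost (DeGroot & Goel, 1980). Bai & Hsing (2005) and Jiao et al. (2025) determine when a known joint law can be distinguished from independence. Gong et al. (2026) use moments and binned counts to detect and estimate a Gaussian linear signal. Hoffmann & Trabs (2023) estimate a displacement density from unmatched point processes. We borrow from this literature the idea of comparing sums of features across the two files. Our task is to turn such comparisons into coverage guarantees for every joint law, and to find the optimal length. Chen et al. (2026) show that a fully broken sample does not permit learning in the worst case. Our intervals accordingly may be trivial at unfavorable distributions, but they remain valid there.

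### 1.1 Contributions

- We give a prediction interval and a lower confidence bound for $k/n$ that are valid for every distribution and every fixed permutation. A second interval is valid for data-dependent permutations as well (Theorem 4.1).
- In the linear model (1) below, we bound the excess lengths and prove lower bounds for all valid procedures (Theorems 4.2–4.4). In fixed dimension and at large SNR, the SNR-dependent cost is of order $S^{-1}$ for a fixed mismatch fraction of at most one half. For unrestricted permutations it is $S^{-1/4}$ up to logarithms.
- For arbitrary predictors and responses, we give a necessary and sufficient condition under which the mismatch rate can be certified at a fixed distribution (Theorem 4.6).

### 1.2 Problem Definition

The *units* $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, $j\le n$, are i.i.d. from an unknown law $P$. We observe the *rows* $(x_i,y_{\pi(i)})$, where the unknown permutation $\pi$ moves $k$ indices. Put $\varepsilon=k/n$.

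A set $C\subseteq\mathbb R^p\times\mathbb R$ has coverage $P(C)$ for a new, correctly paired unit. Its length is $\Lambda(C)=\mathbb E\,\mathrm{Leb}\{y:(x,y)\in C\}$. Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1/4]$.

- A possibly randomized procedure $\hat C$ is *valid* if $\mathbb P\{P(\hat C)\ge1-\alpha\}\ge1-\delta$ for every $P$ and every fixed $\pi$.
- It is *strongly valid* if this also holds when $\pi$ is chosen, possibly at random, after seeing the units.
- A lower bound $\hat\varepsilon$ is *valid* if $\mathbb P\{\hat\varepsilon\le\varepsilon\}\ge1-\delta$ for every $P$ and every fixed $\pi$.

Length is evaluated in the model
$$
y=x^T\beta+\sigma e,\qquad S=\|\beta\|^2/\sigma^2\ge1. \tag{1}
$$
Here $x$ and $e$ are independent, log-concave and symmetric about zero, with $\mathrm{Cov}(x)=I_p$ and $\mathrm{Var}(e)=1$. Their laws are unknown. The Gaussian model of UQMD is a special case.

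Define $q$ by $\mathbb P(|e|\le q)=1-\alpha$. The shortest set with coverage $1-\alpha$ is $C^*=\{|y-x^T\beta|\le\sigma q\}$. The *excess length* of $C$ is
$$
\mathrm{exc}(C)=\frac{\Lambda(C)}{2\sigma q}-1 .
$$

Table 1 illustrates the cancellation. Three responses have been permuted, and their three large residuals sum to $0.1$.

Table 1: Large residuals created by a permutation

| Prediction | True response | Observed response | Observed residual |
|---|---|---|---|
| 1 | 1.1 | 3.8 | 2.8 |
| 4 | 3.8 | 7.2 | 3.2 |
| 7 | 7.2 | 1.1 | −5.9 |
| 10 | 10.1 | 10.1 | 0.1 |

### 1.3 Outline

Section 2 explains the obstacle to distribution-free prediction. Section 3 defines the procedures, Section 4 states the theorems, and Section 5 concludes. The appendices contain the proofs.

### 1.4 Notation

Let $Q$ be the product of the marginals of $P$, and let $\sigma_y^2=\mathrm{Var}(y)$. Positive constants $K$ and $c$ may change between occurrences. They depend only on $\alpha$, $\delta$ and a failure probability $\gamma$. We write $a\lesssim b$ for $a\le Kb$, and TV for total variation distance.

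## 2 Introduction to Distribution-Free Prediction

Our notion of validity is that of a tolerance region (Wilks, 1941), also called training-conditional coverage (Vovk, 2012). It implies unconditional coverage of at least $1-\alpha-\delta$.

For fixed $\pi$, the average law of the rows is
$$
H=(1-\varepsilon)P+\varepsilon Q,\qquad\text{so that}\qquad H(C)-Q(C)=(1-\varepsilon)\{P(C)-Q(C)\}. \tag{2}
$$
Both $H$ and $Q$ can be estimated. To certify that $P(C)$ exceeds $H(C)$, we need a *lower* confidence bound on $\varepsilon$. For i.i.d. mixtures, no nontrivial distribution-free bound exists in this direction (Blanchard et al., 2010).

To see the consequence, suppose each response is independently replaced, with probability $\varepsilon\ge2\alpha$, by one from outside the file. The rows are then a correctly paired sample from $H$. A valid procedure must therefore satisfy $H(\hat C)\ge1-\alpha$ with probability at least $1-\delta$, which forces $Q(\hat C)\ge1/2$. In model (1) this gives $\Lambda(\hat C)\ge\sigma_y/2$, which is of order $\sqrt S$ times the oracle length. Any improvement has to use the fact that $\pi$ is a bijection.

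## 3 Distribution-Free Prediction for Mismatched Data

Both procedures return a slab $C(b,\mu,t)=\{|y-x^Tb-\mu|\le t\}$. Each declares some slabs *certified* and returns the narrowest, or the whole space if none is certified. A minimum that is not attained is approximated within a factor $1+1/n$.

### 3.1 Procedure A: Certifying the Mismatch Rate

Let $\hat H$ be the empirical law of the rows, and $\hat Q$ that of all $n^2$ pairs $(x_i,y_j)$. Put $w=K_0\sqrt{(p+\log(4/\delta))/n}$, where $K_0$ is the universal constant of Lemma A.2.

1. Draw $m=\lceil p^{1/2}n^{1/4}\rceil$ *pilot* rows at random. Let $(\hat b,\hat t)$ minimize $t$ subject to $C(b,0,t)$ containing at least $m/4$ of them. Let $\lambda$ be one eighth of the root mean square of their responses, and put $s=\min(\lambda/8,\lambda^{1/3}\hat t^{\,2/3})$. If $m>n/4$ or $\lambda=0$, set $\hat\varepsilon=0$ and go to Step 4.

2. With $r_i=y_{\pi(i)}-x_i^T\hat b$, compute
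$$
D=\sum_{i=1}^n r_i1\{|r_i|>s\},\qquad \hat\tau=\frac{8(1+4|D|/\lambda)^2}{\delta^2n}.
$$

3. Let $O_\mu$ be the complement of $C(\hat b,\mu,\lambda)$, and set
$$
\hat\varepsilon=\inf_{\mu\in\mathbb R}\frac{[\hat H(O_\mu)-\hat\tau-w]_+}{\hat Q(O_\mu)+w}.
$$

4. Certify a slab $C$ if
$$
\hat H(C)-\hat Q(C)>2w\quad\text{and}\quad \hat H(C)-\hat Q(C)-2w\ge(1-\hat\varepsilon)\{1-\alpha-\hat Q(C)+w\}. \tag{3}
$$

An infimum of ratios is the usual estimator of a mixture proportion (Blanchard et al., 2010), and by itself it bounds $\varepsilon$ only from above. The new ingredient is $\hat\tau$, which bounds the frequency of true outliers. Step 4 then inverts (2), as one would for a known noise level.

### 3.2 Procedure B: Certifying Coverage Without the Pairing

Fix $t>0$ and an integer $J\ge1$. Divide $[0,\infty)$ into cells $[lt,(l+1)t)$. Let $\mathcal R$ consist of the following rectangles:

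- $I\times I$, for every cell $I$;
- $I^+\times(I^-+t)$ and $(I^-+t)\times I^+$, for every dyadic subinterval $I$ of a cell with length greater than $2^{-J}t$. Here $I^-$ and $I^+$ are the left and right halves of $I$.

Define vectors indexed by $A\times B\in\mathcal R$:
$$
f(u)=\big(\mathrm{sgn}(u)1\{|u|\in A\}\big),\qquad g(y)=\big(\mathrm{sgn}(y)1\{|y|\in B\}\big).
$$
For $b\in\mathbb R^p$, put $u_i=x_i^Tb$ and
$$
T=\frac1{2n}\Big\{\sum_i\|f(u_i)\|^2+\sum_i\|g(y_i)\|^2-\Big\|\sum_if(u_i)-\sum_ig(y_i)\Big\|^2\Big\}.
$$
Let $\hat\nu$ be the largest fraction of the $|u_i|$, or of the $|y_i|$, that falls in one cell. Neither statistic depends on $\pi$.

The candidates at level $J$ are the pairs $(b,t)$ with $t\in2^{-J}\{1,\dots,4^J\}$ and $b$ in a fixed $2^{-J}$-net of the ball of radius $2^J$. We take a net of size at most $(3\cdot4^J)^p$. Certify $C(b,0,t)$ if, at some level,
$$
T-60(J+1)\Big(\sqrt{\hat\nu\xi}+\frac{\xi}{\sqrt n}\Big)\ge1-\alpha,\qquad \xi=5pJ+\log(6/\delta). \tag{4}
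$$
Since $T\le J+1$, only finitely many levels matter.

## 4 Theoretical Properties

**Theorem 4.1 (Coverage).** *For all $n$ and $p$, Procedure A and its lower bound $\hat\varepsilon$ are valid, and Procedure B is strongly valid.*

This theorem uses no linearity, moment, symmetry or SNR assumption. The next two bound the lengths.

**Theorem 4.2 (At most half mismatched).** *Assume (1), let $\pi$ be fixed with $k\le n/2$, and let $\gamma\in(0,1)$. For a universal $c_0>0$, put*
$$
\Delta_A=\frac p{\sqrt n}+\min\Big\{\varepsilon,\ \frac{\varepsilon+\exp(-c_0S^{1/6})}{S}\Big\}.
$$
*There is a $K$ such that, if $\Delta_A\le1/K$, Procedure A satisfies $\hat\varepsilon\ge\varepsilon-K\Delta_A$ and $\mathrm{exc}(\hat C)\le K\Delta_A$ with probability at least $1-\gamma$.*

**Theorem 4.3 (Arbitrary re-pairing).** *Assume (1), let $\pi$ depend arbitrarily on the data, and let $\gamma\in(0,1)$. Put*
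$$
\ell=1+\log S+|\log\sigma|,\qquad \Delta_B=\ell^2\big(\sqrt p\,S^{-1/4}+p/\sqrt n\big).
$$
*There is a $K$ such that, if $\Delta_B\le1/K$, Procedure B satisfies $\mathrm{exc}(\hat C)\le K\Delta_B$ with probability at least $1-\gamma$.*

The lower bounds hold even for a procedure tailored to the law at which its length is measured.

**Theorem 4.4 (Lower bounds).** *Assume (1) with Gaussian noise and $\|\beta\|=1$. Suppose either that $x^T\beta$ is uniformly distributed, and put $L=1$, or that $x$ is Gaussian, and put $L=\log\log(n+16)$.*

*(a) For every valid procedure and every $k\le n$, there is a permutation with at most $k$ mismatches under which*
$$
\mathbb P\Big\{\mathrm{exc}(\hat C)\ge c\Big(\frac1{\sqrt n}+\frac{k}{nSL}\Big)\Big\}\ge\frac12 .
$$
*For Gaussian $x$, one may replace $L$ by a constant depending only on an upper bound for $S$.*

*(b) For every valid procedure there is a permutation under which*
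$$
\mathbb P\{\mathrm{exc}(\hat C)\ge c(n^{-1/2}+S^{-1/4})\}\ge1/2 .
$$
*For a strongly valid procedure, this holds even when there are no mismatches.*

For fixed $p$, the minimax rate over model (1) is therefore $n^{-1/2}+k/(nS)$ whenever this quantity is small and $\exp(-c_0S^{1/6})\le k/n\le1/2$. For fixed $p$ and $\|\beta\|=1$, Theorem 4.3 is optimal up to a factor $\log^2(eS)$. In the Gaussian model we obtain an exact criterion.

**Corollary 4.5.** *Assume (1) with Gaussian design and noise, $p=o(\sqrt n)$ and $k\le n/2$. There exist valid procedures with $\mathrm{exc}(\hat C)\le o_{\mathbb P}(1)$, uniformly over permutations with at most $k$ mismatches, if and only if $k/(nS)\to0$.*

*Proof.* The minimum in $\Delta_A$ is at most $\varepsilon/S+\sqrt{\varepsilon/S}$, which gives sufficiency. If $k/(nS)$ stays away from zero along a subsequence, then $S$ is bounded along it. Theorem 4.4(a) then applies after rescaling $y$. $\square$

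Thus half of the links may be wrong, provided the SNR diverges, however slowly.

Our last result allows any type of predictor and response. Recall that the maximal correlation of $P$ is $\sup_{f,g}\mathrm{Corr}(f(x),g(y))$.

**Theorem 4.6 (General distributions).** *Let $P$ be a fixed law on a product of two Polish spaces. The following are equivalent.*

1. *There are lower bounds $\hat\varepsilon_n$, valid for all laws, such that under $P$ we have $\max_\pi\mathbb P(\hat\varepsilon_n<\varepsilon-\eta)\to0$ for every $\eta>0$. Their construction may depend on $P$.*
2. *Either $\chi^2(P\|Q)=\infty$, or the maximal correlation of $P$ equals one.*

Condition 2 is also the condition for distinguishing a broken sample from independence (Bai & Hsing, 2005; Jiao et al., 2025). So whenever dependence is merely detectable from the unpaired files, the mismatch rate can be certified against every competing distribution.

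## 5 Conclusion

A permutation differs from ordinary contamination because every misplaced response remains in the file. This permits prediction intervals that are valid for all distributions and, under the conditions of Section 4, nearly as short as the oracle's.

The results have several limitations. The constants are conservative, the searches over slabs are expensive in high dimension, and we report no experiments. The length bounds use symmetry about a known center, and their dependence on $p$ is not claimed to be optimal. The two files must also contain the same units. Extending the rates to partly overlapping files is a natural next problem.

## A Lemmas

We use three standard facts (Lovász & Vempala, 2007). Linear forms in independent log-concave vectors are log-concave. A real log-concave variable has a log-concave survival function. Its density is at most the reciprocal of its standard deviation.

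**Lemma A.1.** *A symmetric log-concave $e$ of unit variance satisfies $\mathbb P(|e|>t)\le\exp(-t/\sqrt3)$. In model (1), we have $c\le q\le K$ and $Q(C^*)\le1-\alpha-c$, and*
$$
\mathbb P\{|e|\le q(1+d)\}\ge1-\alpha+cd\qquad(0\le d\le1).
$$

*Proof.* Let $G(t)=\mathbb P(e>t)$. The density is largest at zero, where it is at least $1/\sqrt{12}$. The hazard rate is nondecreasing, so it is at least $1/\sqrt3$ on $[0,\infty)$. This gives the tail bound and $q\le K$, while the density bound gives $q\ge1/4$. Log-concavity and $2G(0)=1$ give $2G(q(1+d))\le\alpha^{1+d}$, which proves the display.

Let $x'$ be an independent copy of $x$, and put $V=(x'-x)^T\beta/\sigma$. Then $1-\alpha-Q(C^*)=\mathbb Eh(V)$, where $h(v)=G(q-v)+G(q+v)-2G(q)$. The function $h$ vanishes at zero and is nondecreasing in $|v|$. The hazard bound gives $G(q-1.3)\ge\min(1/2,1.05\alpha)$, so $h(1.3)\ge c$. Finally, $\mathbb EV^2\ge2$ and $V$ has bounded kurtosis. The Paley–Zygmund inequality gives $\mathbb P(|V|\ge1.3)\ge c$. $\square$

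**Lemma A.2.** *Let $P$ be arbitrary and $\pi$ fixed. For any fixed set of $N$ rows, the supremum over slabs of the deviation of their empirical law from its mean has expectation $O(\sqrt{p/N})$. For a universal $K_0$, with probability at least $1-\delta/2$, all slabs satisfy*
$$
|\hat H(C)-H(C)|\le w,\qquad|\hat Q(C)-Q(C)|\le w. \tag{5}
$$

*Proof.* Three-color the nontrivial cycles of $\pi$ so that $i$ and $\pi(i)$ have different colors. Rows of one color share no unit, so they are i.i.d. from $Q$. Correct rows are i.i.d. from $P$. Slabs have VC dimension $O(p)$. Applying the VC inequality to these four groups proves the first claim (Boucheron et al., 2013, Chapter 13).

The measure $\hat Q$ is the average of the measures $\hat H$ obtained from the $n$ cyclic shifts, and $n-1$ of these shifts have no fixed point. Hence both suprema in (5) have expectation $O(\sqrt{p/n})$. Changing one unit changes either supremum by at most $2/n$, so McDiarmid's inequality finishes the proof. $\square$

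The next lemma makes precise that independent outliers rarely cancel. It combines the antichain argument of Erdős (1945) with a Bernoulli decomposition, as in Aizenman et al. (2009).

**Lemma A.3.** *Let $z_1,\dots,z_N$ be i.i.d. Suppose that real functions $R$ and $D$ satisfy*
$$
|D(z)-D(z')-R(z_j)+R(z_j')|\le\lambda/2
$$
*whenever $z$ and $z'$ differ only in coordinate $j$. Let $\mu$ be a median of $R(z_1)$, and put $\tau=\mathbb P(|R(z_1)-\mu|>\lambda)$. For every $\eta>0$,*
$$
\mathbb P\Big\{\tau>\frac{(1+4|D|/\lambda)^2}{\eta^2N}\Big\}\le\eta .
$$

*Proof.* Assume $\tau>0$. After a change of signs if necessary, $\mathbb P(R>\mu+\lambda)\ge\tau/2$. Also $\mathbb P(R\le\mu)\ge\tau/2$. The law of $z_1$ is therefore $\frac\tau2P_++\frac\tau2P_-+(1-\tau)P_0$, where $P_+$ and $P_-$ are supported on these two events.

Generate each coordinate as follows. With probability $1-\tau$, draw it from $P_0$. Otherwise draw one value from each of $P_\pm$ and choose between them with a fair coin. Condition on everything except the outcomes of the $M\sim\mathrm{Bin}(N,\tau)$ coins.

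Switching a coin from $-$ to $+$ raises $D$ by more than $\lambda/2$. The outcomes that place $D$ in a given interval of length $\lambda/2$ thus form an antichain. By Sperner's theorem, their probability is at most $2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$.

Since $\mathbb E(M+1)^{-1}\le(N\tau)^{-1}$, we obtain $\mathbb P(|D|<a)\le(1+4a/\lambda)/\sqrt{N\tau}$ for $a>0$. Choose $a$ with $1+4a/\lambda=\eta\sqrt{N\tau}$. If this $a$ is not positive, the event in the lemma is empty. $\square$

**Lemma A.4.** *Let $W_1,\dots,W_n$ be i.i.d. in a Hilbert space, with $\|W\|\le B$ and $\mathbb E\langle h,W\rangle^2\le v\|h\|^2$ for all $h$. For $\xi\ge1$, put $d=B\sqrt{v\xi}+B^2\xi/\sqrt n$. With probability at least $1-4e^{-\xi}$,*
$$
n^{-1}\Big\|\sum_jW_j\Big\|^2\ge\mathbb E\|W\|^2-12d.
$$
*If $\mathbb EW=0$ and $11d\le B^2$, the left side is at most $\mathbb E\|W\|^2+12d$ with the same probability.*

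*Proof.* We may assume $11d\le B^2$, since otherwise the first claim is trivial. Let $V_j=\sum_{i\le j}(W_i-\mathbb EW)$. Stop the martingale $M_j=\|V_j\|^2-j\,\mathbb E\|W-\mathbb EW\|^2$ when $|M_j|$ first exceeds $nB^2$.

Before that time, $\|V_j\|^2\le2nB^2$. The increments are therefore at most $10\sqrt nB^2$ in absolute value, and their conditional variances are at most $16nvB^2+8B^4$. By Freedman's (1975) inequality, with probability at least $1-2e^{-\xi}$ the stopped martingale never exceeds, in absolute value,
$$
\sqrt{2\xi n(16nvB^2+8B^4)}+\tfrac{20}3\sqrt nB^2\xi<11nd\le nB^2 .
$$
On this event it is never stopped, and $|M_n|\le11nd$. This proves both claims when $\mathbb EW=0$.

Otherwise let $h=\mathbb EW/\|\mathbb EW\|$. Projecting orthogonally to $h$ gives $\|\sum W_j\|^2\ge\|V_n\|^2-\langle h,V_n\rangle^2$. Bernstein's inequality gives $\langle h,V_n\rangle^2\le2nd^2/B^2$ with probability at least $1-2e^{-\xi}$. Also $\|\mathbb EW\|^2\le v\le d^2/B^2$. The additional loss is at most $3d^2/B^2\le d$. $\square$

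Write $\mathcal B_N(P)$ for the law of $N$ rows under a uniformly random permutation, and put $P_\eta=(1-\eta)P+\eta Q$. The first bound below is due to Bai & Hsing (2005).

**Lemma A.5.** *Suppose $dP/dQ=1+\sum_{l\ge1}\rho_la_l(x)b_l(y)$, where $(a_l)$ and $(b_l)$ are centered orthonormal systems, $0\le\rho_l<1$ and $\sum\rho_l^2<\infty$. Put $\Gamma_0=\prod(1-\rho_l^2)^{-1}$ and $\Gamma=\Gamma_0\sum\rho_l^2/(1-\rho_l^2)$. For $N'\le N$,*
$$
\chi^2(\mathcal B_N(P)\|Q^N)\le\Gamma_0-1,\qquad
\mathrm{TV}\big(\mathcal B_N(P),\,\mathcal B_{N'}(P_\eta)\otimes Q^{N-N'}\big)^2\le\Gamma\Big(\eta+\frac{N-N'}N\Big).
$$

*Proof.* Let $\omega$ be a multiset of positive integers with $|\omega|\le N$ elements. Let $A^N_\omega$ be the sum of $\prod_{l\in\omega}a_l(x_{i_l})$ over all distinct placements of $\omega$ in $|\omega|$ of the $N$ positions, normalized to unit $L^2$ norm. Define $B^N_\omega$ likewise, and put $\rho^\omega=\prod_{l\in\omega}\rho_l$.

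Expanding the product density and averaging over permutations gives
$$
\frac{d\mathcal B_N(P)}{dQ^N}=\sum_{|\omega|\le N}\rho^\omega A^N_\omega B^N_\omega .
$$
The terms are orthogonal and $\sum_\omega\rho^{2\omega}=\Gamma_0$, which proves the first bound.

The second density has the same expansion with $N'$ in place of $N$ and $(1-\eta)\rho_l$ in place of $\rho_l$. Terms with different $\omega$ remain orthogonal across the two expansions. Counting placements gives
$$
\langle A^N_\omega B^N_\omega,A^{N'}_\omega B^{N'}_\omega\rangle=\binom{N'}{|\omega|}\Big/\binom N{|\omega|}\ge1-|\omega|\frac{N-N'}N,
$$
where a missing term is read as zero. The squared $L^2(Q^N)$ distance is thus at most $2\{\eta+(N-N')/N\}\sum_\omega|\omega|\rho^{2\omega}$. The last sum equals $\Gamma$. $\square$

**Lemma A.6.** *In the setting of Theorem 4.4, let $u$ consist of $N\le n$ independent copies of $x^T\beta$. Obtain $u'$ by resampling $j$ specified entries. Then $\mathbb E\|\mathrm{sort}(u)-\mathrm{sort}(u')\|^2\lesssim jL/N$.*

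*Proof.* By the Efron–Stein inequality, applied conditionally on the other entries, it suffices to treat $j=1$. The squared distance is then the sum of the squared gaps lying between the old and new values. If $F$ is the distribution function, its expectation is
$$
4\iint_{a<b}F(a)\{1-F(b)\}\{1-F(b)+F(a)\}^{N-1}\,da\,db .
$$
For uniform $F$ this is $O(1/N)$.

For Gaussian $F$ with density $\phi$, symmetry reduces the integral to twice its part over $|a|<b$. There $F(b)-F(a)\ge(b-a)\phi(b)$, so the expectation is at most
$$
8\int_0^\infty\{1-F(b)\}\min\Big\{2b,\frac1{N\phi(b)}\Big\}\,db .
$$
Use $1-F(b)\lesssim\phi(b)/(1+b)$ and split the integral at $\sqrt{2\log N}$. The two parts are $O(L/N)$ and $O(1/N)$. $\square$

## B Proof of Theorem 4.1

**Procedure A.** Assume $m\le n/4$ and $\lambda>0$, since otherwise $\hat\varepsilon=0\le\varepsilon$. Call a unit *touched* if its predictor or response appears in a pilot row. Condition on the pilot indices and the touched units. This fixes $\hat b$, $\lambda$ and $s$, and at least $n/2$ units remain i.i.d. from $P$.

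Put $R_j=y_j-x_j^T\hat b$ and $\psi(r)=r1\{|r|\le s\}$. Because $\pi$ is a bijection,
$$
D=\sum_{j=1}^nR_j-\sum_{i=1}^n\psi(r_i). \tag{6}
$$
Each unit enters at most two rows, so changing it changes the second sum by at most $4s\le\lambda/2$. Lemma A.3 applies with $\eta=\delta/2$. If $\mu$ is a median of $y-x^T\hat b$ under $P$, then $P(O_\mu)\le\hat\tau$ with probability at least $1-\delta/2$. On this event and (5),
$$
\hat H(O_\mu)-w\le H(O_\mu)\le\hat\tau+\varepsilon\{\hat Q(O_\mu)+w\},
$$
so $\hat\varepsilon\le\varepsilon$.

Now suppose that (5) holds, $\hat\varepsilon\le\varepsilon$, and $C$ is certified. The first condition in (3), together with (2), gives $\varepsilon<1$ and $P(C)>Q(C)$. The second gives
$$
(1-\hat\varepsilon)\{P(C)-Q(C)\}\ge H(C)-Q(C)\ge(1-\hat\varepsilon)\{1-\alpha-Q(C)\}.
$$
Hence $P(C)\ge1-\alpha$.

**Procedure B.** Suppose $u\ge0$ and $y$ lies in the cell after that of $u$. Then $(u,y)\in I^+\times(I^-+t)$ exactly when $u>y-t$ and $I$ is the smallest dyadic interval containing $u$ and $y-t$. If $y-u\le(1-2^{-J})t$, that interval is longer than $2^{-J}t$. The same holds with $u$ and $y$ exchanged. The rectangles are therefore disjoint, and for all real $u,y$,
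$$
1\{|y-u|\le(1-2^{-J})t\}-2\cdot1\{uy\le0\}\le\langle f(u),g(y)\rangle\le1\{|y-u|\le t\}. \tag{7}
$$
Each of $f$ and $g$ has at most $J+1$ nonzero coordinates: one for the cell and one for each dyadic scale.

Fix a candidate. Let $\nu$ be the largest cell probability of $|x^Tb|$ or $|y|$, and put $W_j=f(u_j)-g(y_j)$. Every side of a rectangle lies in one cell, so Cauchy–Schwarz gives $\mathbb E\langle h,f\rangle^2\le(J+1)\nu\|h\|^2$, and likewise for $g$. Lemma A.4 thus applies with $B^2=4(J+1)$ and $v=4(J+1)\nu$. Together with Hoeffding's inequality for $(\|f\|^2+\|g\|^2)/2$, it gives
$$
T\le\mathbb E\langle f,g\rangle+(J+1)\Big\{24\sqrt{\nu\xi}+\frac{24\xi}{\sqrt n}+\sqrt{\frac\xi{2n}}\Big\}
$$
with probability at least $1-5e^{-\xi}$.

Chernoff's bound for the heaviest cell gives $\sqrt\nu\le\sqrt{\hat\nu}+\sqrt{2\xi/n}$ with probability at least $1-e^{-\xi}$. By (7), the left side of (4) is then at most $P(C(b,0,t))$.

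There are at most $e^{4pJ}$ candidates at level $J$. The total failure probability is at most $\delta\sum_{J\ge1}e^{-pJ}\le\delta$. None of these events involves $\pi$. $\square$

## C Proofs of Theorems 4.2 and 4.3

Each proof uses a bounded number of events. The constants are chosen so that their failure probabilities sum to at most $\gamma$.

**Proof of Theorem 4.2.** *The pilot.* Since $\Delta_A$ is small, $m/p$ is large and $m\le n/4$. We may assume that at least $0.4m$ pilot rows are correct and that $\sigma_y/16\le\lambda\le\sigma_y/4$. By Lemma A.2, we may also assume that all pilot slab frequencies are within $0.05$ of their means.

Chebyshev's inequality gives $\mathbb P(|e|\le2)\ge3/4$, so $\hat t\le2\sigma$. Put $\sigma_b^2=\sigma^2+\|b-\beta\|^2$. The residual $y-x^Tb$ has variance $\sigma_b^2$ under $P$ and at least $\sigma_b^2/2$ under $Q$. The density bound therefore gives $1/5\le2\sqrt2\,\hat t/\sigma_{\hat b}$. It follows that
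$$
\sigma\le\sigma_{\hat b}\le15\hat t\le30\sigma,\qquad s^3\le\sigma_y\sigma^2,
$$
and that $s/\sigma_{\hat b}$ is at least a universal multiple of $S^{1/6}$.

*The statistic $D$.* Over the touched units, Markov's inequality gives $|\sum e_j|\lesssim\sqrt m$ and $\|\sum x_j\|\lesssim\sqrt{mp}$. These units contribute $O(m\sigma)$ to the first sum in (6). The at most $4m$ rows involving them contribute $O(m\sigma_y)$ to the second.

The rest of $D$ involves only untouched units, and equals
$$
\sum_{j\text{ fixed}}R_j1\{|R_j|>s\}+\sum_{j\text{ moved}}R_j-\sum_{i\text{ moved}}\psi(r_i).
$$
Conditionally on the touched units, all terms are centered by symmetry. The three sums have the following variances.

- The first has variance $O(n\sigma^2\exp(-c_0S^{1/6}))$, by the tail bound in Lemma A.1.
- The second has variance $O(k\sigma^2)$.
- The third has variance at most $3ks^2\cdot2s/\sigma_y\le6k\sigma^2$. This uses the three-coloring and the bound $Q(|y-x^T\hat b|\le s)\le2s/\sigma_y$.

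Consequently,
$$
\hat\tau\lesssim\frac{m^2}n+\frac{\varepsilon+\exp(-c_0S^{1/6})}S .
$$

*The mismatch rate.* We may assume (5) with $Kw$ in place of $w$. For every $\mu$ we have $Q(O_\mu)\ge1-2\lambda/\sigma_y\ge1/2$ and $H(O_\mu)\ge\varepsilon Q(O_\mu)$. Hence $\hat\varepsilon\ge\varepsilon-K(\hat\tau+w)$. Since also $\hat\varepsilon\ge0$ and $w+m^2/n\lesssim p/\sqrt n$, we get $\hat\varepsilon\ge\varepsilon-K\Delta_A$.

*The interval.* Let $C=C(\beta,0,\sigma q(1+d))$ with $d$ small. Lemma A.1 gives $P(C)\ge1-\alpha+cd$. With the density bound, it also gives $Q(C)\le Q(C^*)+2qd\le1-\alpha-c$. Therefore
$$
\hat H(C)-\hat Q(C)-2w\ge(1-\varepsilon)\{1-\alpha-Q(C)\}+cd/2-K\Delta_A>0 .
$$
The right side of the second condition in (3) is at most $(1-\varepsilon)\{1-\alpha-Q(C)\}+K\Delta_A$. So $C$ is certified when $d$ is a sufficiently large multiple of $\Delta_A$. $\square$

**Proof of Theorem 4.3.** Since $\Delta_B$ is small, $S$ is large. Choose $J\lesssim\ell$ with $2^{-J}\le\min(1,\sigma)S^{-1/4}$ and $2^J\ge\sigma(\sqrt S+2q)$. For a large constant $K_1$, there is a candidate with $\|b-\beta\|\le2^{-J}$ and $t=\sigma q(1+d)$, where $K_1\Delta_B\le d\le2K_1\Delta_B\le1$.

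Put $u=x^Tb$. If $uy\le0$, then $|y|\le|y-u|$. Hence
$$
\mathbb P(uy\le0)\le\mathbb P(|y|\le\sigma S^{1/4})+\mathbb P(|y-u|>\sigma S^{1/4})\lesssim S^{-1/4}.
$$
The noise is independent of $x$ and has density at most one. Replacing $\beta$ by $b$, and $t$ by $(1-2^{-J})t$, therefore changes the coverage by $O(S^{-1/4})$. By (7) and Lemma A.1,
$$
\mathbb E\langle f,g\rangle\ge1-\alpha+cd-KS^{-1/4}.
$$

The density bound gives $\nu\lesssim S^{-1/2}$. Since $f$ and $g$ are odd, $\mathbb EW=0$. The second part of Lemma A.4, with a constant in place of $\xi$, and Hoeffding's inequality give
$$
T\ge\mathbb E\langle f,g\rangle-K\ell(S^{-1/4}+n^{-1/2}).
$$

A cell of probability $a$ contains at least $z$ points with probability at most $(ena/z)^z$. For $z\ge\max(1,2en\nu)$, these bounds sum over the cells to $O(n2^{-z})$. Thus $\hat\nu\lesssim S^{-1/2}+\log(en)/n$. Considering the cases $S\le n$ and $S>n$ shows that this is $O(S^{-1/2}+\ell/n)$.

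In (4) we have $\xi\lesssim p\ell$, so the subtracted term is $O(\Delta_B)$. The candidate is therefore certified when $K_1$ is large. $\square$

## D Proof of Theorem 4.4

Each bound compares $P$ with a law $P'$ that has the same marginals and needs longer intervals. If the two observed experiments are within TV distance $1/4$, validity gives $P'(\hat C)\ge1-\alpha$ with probability at least $1/2$ under $P$. Random permutations independent of the data may be used, since averaging then produces a fixed one. Write $u=x^T\beta$.

**Step 1: the term $k/(nSL)$.** We may assume $k\ge4$, since otherwise the term $n^{-1/2}$ dominates. Put $k'=\lfloor k/2\rfloor$ and $\eta=\theta k/n$, with $\theta$ small. Take $P'=P_\eta$.

*Longer intervals are needed.* If $\Lambda(C)=2\sigma t$, symmetric unimodality and Jensen's inequality give
$$
P_\eta(C)\le(1-\eta)\,\mathbb P(|e|\le t)+\eta\,\mathbb P(|e+\sqrt Su|\le t).
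$$
The last probability is nonincreasing in $S$. At $S=1$ it is at most $\mathbb P(|e|\le t)-c$, uniformly over $t\in[q,2q]$. Thus $P_\eta(C)\ge1-\alpha$ forces $\mathrm{exc}(C)\ge c\eta$.

*The experiments.* Under $P_\eta$, shuffle the first $k'$ responses uniformly. Regard each unit as *decoupled* with probability $\eta$, meaning that its response mean is a fresh copy of $u$. Let $A$ be the set of decoupled indices beyond $k'$. Put $I=\{1,\dots,k'\}\cup A$ and $N=|I|$.

Under $P$, draw $A$ in the same way and shuffle $I$ uniformly. If $|A|>k/2$, use the identity instead. This happens with probability at most $2\theta$ and ensures at most $k$ mismatches.

Given $A$, the rows outside $I$ have the same law in both experiments. Apart from the exceptional event, the rows in $I$ have laws $\mathcal B_N(P)$ and $\mathcal B_{k'}(P_\eta)\otimes Q^{|A|}$. Whenever Lemma A.5 applies, it gives
$$
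\mathrm{TV}\le2\theta+2\sqrt{\Gamma\theta}. \tag{8}
$$
For Gaussian $x$, Mehler's formula gives $\rho_l=\{S/(1+S)\}^{l/2}$. So $\Gamma$ is bounded when $S$ is bounded, and $\theta$ can then be taken constant. This gives the second term in the last assertion of (a).

*A bound uniform in $S$.* We couple the response means given the predictors. Sorting is used in a related way by Hsu et al. (2017).

Let $\iota:A\to I$ be an independent uniform injection. Let $(v_j)_{j\in I}$ be an independent sample from the law of $u$, rearranged to have the same ranks as $(u_j)_{j\in I}$. Assign the means as follows.

- Under $P$, row $i\in A$ receives $u_{\iota(i)}$. The first $k'$ rows receive the remaining $u_j$, $j\in I$.
- Under $P_\eta$, row $i\in A$ receives $v_{\iota(i)}$. The first $k'$ rows receive $u_1,\dots,u_{k'}$, with the decoupled entries resampled.

In both cases, the list for the first $k'$ rows is sorted and then placed in a common, independent, uniformly random order.

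The first assignment is a uniform shuffle. In the second, the values $v_{\iota(i)}$ form a uniformly drawn subsample of an independent sample. They are therefore i.i.d. and independent of the predictors and of the other means. Both experiments thus have the required laws.

By Lemma A.6 with $j=N$, the rows in $A$ contribute $O(|A|L/N)$ to the expected squared distance between the mean vectors. The two remaining lists differ in at most $|A|$ entries plus the number of decoupled units among the first $k'$. The indices of these entries are independent of the values, so Lemma A.6 applies again. The total expected squared distance is $O(n\eta L/k)=O(\theta L)$.

Two Gaussian laws with covariance $\sigma^2I$ and means $a,a'$ are within TV distance $\|a-a'\|/(2\sigma)$. Hence $\mathrm{TV}\le2\theta+K\sqrt{\theta LS}$. Take $\theta=c/(SL)$.

**Step 2: the terms $S^{-1/4}$ and $n^{-1/2}$.** Put $h=\sigma\min(q,1)/10$ and $M=\lfloor1/(5h)\rfloor$, so that $M$ is of order $\sqrt S$. For each $a\in5h\{0,\dots,M-1\}$, define a *window* consisting of the four rectangles $A_i\times B_j$, where
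$$
\begin{aligned}
A_1&=a+[4h,5h), & B_1&=a+\sigma q+[2h,3h),\\
A_2&=a+[0,h), & B_2&=a+[2h,3h).
\end{aligned}
$$
On all these rectangles, the density of $(u,y)$ is at least $\kappa/\sigma$ for a constant $\kappa>0$. Obtain $P'$ by subtracting $\zeta\kappa/\sigma$ from the density on $A_i\times B_j$ when $i=j$, and adding it when $i\ne j$. Keep the conditional law of $x$ given $(u,y)$. Both marginals are unchanged.

*Longer intervals are needed.* The rectangle $A_2\times B_1$ lies outside $C^*$, and the other three lie inside, all with margin at least $h$. Hence
$$
P'(C^*)=1-\alpha-\zeta\kappa Mh^2/\sigma\le1-\alpha-c\zeta .
$$
For $\zeta$ below a constant, the margin ensures that the conditional density of $y$ remains at least $\phi(q)/\sigma$ on $C^*$ and at most that value elsewhere. Therefore
$$
P'(C)\le P'(C^*)+\frac{\phi(q)}\sigma\{\Lambda(C)-2\sigma q\},
$$
and $P'(C)\ge1-\alpha$ forces $\mathrm{exc}(C)\ge c\zeta$.

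*The experiments.* Write the law of $(u,y)$ under $P$ as a mixture of a remainder and $M$ uniform components, one per window, each of weight $4\kappa h^2/\sigma$. Under $P'$ only the window components change. Each has the form of Lemma A.5 with a single coefficient $\rho_1=\zeta$.

Reveal the component counts, the units from the remainder, and a separately shuffled sample from each window. This determines the two unordered files. At most $\min(M,n)$ windows are occupied, so the $\chi^2$ divergence is at most $(1-\zeta^2)^{-\min(M,n)}-1$. Taking $\zeta=c\min(M,n)^{-1/2}$ and a uniformly random $\pi$ proves the first claim of (b).

For a strongly valid procedure, let the adversary under $P'$ redraw the pairing from its conditional law under $P^n$, given the predictors and the unordered responses. Applied to data from $P$, this operation produces a clean sample from $P$. It cannot increase the TV distance, which proves the second claim of (b).

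Finally, with no mismatches and the component labels revealed, the $\chi^2$ divergence is at most $(1+\zeta^2)^n-1$. Taking $\zeta=c/\sqrt n$ supplies the remaining term in (a). $\square$

## E Proof of Theorem 4.6

**Necessity.** Suppose Condition 2 fails. The singular value decomposition of $dP/dQ$ then satisfies Lemma A.5. Use the two experiments of Appendix D, Step 1, with $k=\lfloor n/2\rfloor$ and with decoupled units drawn from $Q$. By (8), they are within TV distance $1/4$ for a small fixed $\theta$.

Under $P_\eta$ the mismatch rate is at most $k'/n$. A valid bound therefore satisfies $\hat\varepsilon_n\le k'/n$ with probability at least $1/2$ under $P$. There the mismatch rate is $k'/n+\theta(n-k')k/n^2+o_{\mathbb P}(1)=k'/n+3\theta/8+o_{\mathbb P}(1)$, because a uniform permutation has one fixed point on average. So Condition 1 fails.

**Sufficiency.** Fix bounded functions $f(x)$ and $g(y)$ with values in $\mathbb R^d$, and put $W=f-g$. Under an arbitrary law, let $\Sigma_f,\Sigma_g,\Sigma_W$ be their covariance matrices, and put
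$$
\Theta=\sum_l\mathrm{Cov}(f_l,g_l)=\tfrac12\mathrm{tr}(\Sigma_f+\Sigma_g-\Sigma_W).
$$
The sample versions $\hat\Sigma_f,\hat\Sigma_g,\hat\Theta$ computed from the rows estimate $\Sigma_f$, $\Sigma_g$ and $(1-\varepsilon)\Theta$. Their errors are $O_{\mathbb P}(n^{-1/2})$, uniformly in the law and in $\pi$.

For vectors in a fixed bounded set, the central limit theorem holds uniformly in the Prokhorov metric. Combined with Anderson's inequality, it gives a sequence $\kappa_n\to0$, which we may take to be at least $n^{-1/3}$, with the following property. The observable statistic $V=(\|\sum_jW_j\|/\sqrt n+\kappa_n)^2$ satisfies, for every law and every $v$,
$$
\mathbb P(V<v)\le\mathbb P(\|G\|^2<v)+\kappa_n,\qquad G\sim N(0,\Sigma_W).
$$

For large $K$, each of the following is thus an upper bound on $\mathrm{tr}\,\Sigma_W$ that fails with probability at most $\delta/2+o(1)$, uniformly over laws:
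$$
U=KV\quad(d=1),\qquad\quad U=V+K(\|\hat\Sigma_f\|_F+\|\hat\Sigma_g\|_F+\kappa_n).
$$
The second uses Chebyshev's inequality, $\mathrm{Var}\|G\|^2=2\|\Sigma_W\|_F^2$, and $\Sigma_W\preceq2\Sigma_f+2\Sigma_g$.

Put $\Theta_-=\frac12(\mathrm{tr}\,\hat\Sigma_f+\mathrm{tr}\,\hat\Sigma_g-U)-\kappa_n$. Define $\hat\varepsilon=1-(\hat\Theta+\kappa_n)/\Theta_-$ if $\Theta_->0$, and $\hat\varepsilon=0$ otherwise. For all large $n$, with probability at least $1-\delta$ we have $\Theta_-\le\Theta$ and $(1-\varepsilon)\Theta\le\hat\Theta+\kappa_n$. So $\hat\varepsilon$ is valid. For smaller $n$, use zero.

It remains to choose features for which $\Theta_-/\Theta$ is close to one under $P$.

*Maximal correlation one.* Choose bounded, centered, unit-variance $f$ and $g$ with correlation at least $1-\zeta$, and use the first $U$. As $n\to\infty$, we have $V=O_{\mathbb P}(\zeta)$ and hence $\Theta_-/\Theta=1+O_{\mathbb P}(\zeta)$.

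*Infinite $\chi^2$ divergence.* By martingale convergence, there are finite product partitions with arbitrarily large $\chi^2$ divergence. Take the singular value decomposition $(\rho_l,a_l,b_l)$ of such a finite table. Put $f_l=\sqrt{\rho_l}\,a_l$ and $g_l=\sqrt{\rho_l}\,b_l$. Then $\Theta=\sum\rho_l^2$ is arbitrarily large, while $\|\Sigma_f\|_F=\|\Sigma_g\|_F=\sqrt\Theta$. As $n\to\infty$, the second $U$ gives $\Theta_-/\Theta=1+O_{\mathbb P}(\Theta^{-1/2})$.

In both cases the limiting constants do not depend on the features. For every integer $j$, we therefore obtain a valid bound with $\max_\pi\mathbb P(\hat\varepsilon<\varepsilon-1/j)\le1/j$ for all large $n$. Letting $j$ grow sufficiently slowly with $n$ proves Condition 1. $\square$
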